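# Selecting variables with multi-task kernels at a fixed bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient learning selects variables by fitting first order Taylor expansions to pairs of samples, weighted by a Gaussian of bandwidth $s$. Its theory lets $s$ tend to zero, whereas in practice $s$ is often the median distance between inputs. We ask which variables are selected when $s$ stays fixed, and show that the answer depends on the multi-task kernel. Firstly, the diagonal kernel selects exactly the relevant variables, for every regression function, if and only if the input coordinates are independent. Secondly, the Hessian kernel of Ying and Campbell, which makes the learned field the gradient of the learned function, fails even for independent coordinates. On a box or a strictly convex body it selects *every* variable unless the regression function is affine, apart from at most a discrete set of bandwidths. An independent noise variable can even be ranked first. Finally, deleting the off-diagonal blocks of this kernel keeps the learned field a gradient and restores exact selection for independent coordinates.

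## 1 Introduction

Let $X\subseteq\mathbb R^d$ be compact and let $\mathbf z=\{(x_i,y_i):i\in\mathbb N_m\}$, where $\mathbb N_m=\{1,\dots,m\}$, be drawn independently from a distribution $\rho$ with regression function $f_\rho$. Gradient learning looks for a pair $\vec f=(f_1,\vec f_2)$ such that
$$y_i\approx f_1(x_j)+\vec f_2(x_j)\cdot(x_i-x_j)$$
when $x_i$ is within about a bandwidth $s$ of $x_j$. Variables are then ranked by the norms of the components of $\vec f_2$.

Ying and Campbell [13] placed $\vec f$ in the reproducing kernel Hilbert space (RKHS) of a matrix-valued kernel. A diagonal kernel treats the components separately, as in [8, 9]. Their new kernel, which we call the Hessian kernel, enforces $\vec f_2=\nabla f_1$. They proved convergence to $(f_\rho,\nabla f_\rho)$ as $s\to0$, with a bound that does not distinguish the two kernels. Their experiments set $s$ to the median pairwise distance, which has a positive limit.

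At a fixed bandwidth the learned gradient is biased. For variable selection this need not matter, since we only want to know which components vanish. Does the bias preserve the zero components, and does the constraint $\vec f_2=\nabla f_1$ help to preserve them?

We show that the constraint destroys them. The best local intercept and slope generally violate $\vec f_2=\nabla f_1$. A derivative in an irrelevant direction adds a term to the Taylor expansion whose average acts as a free intercept. The algorithm therefore lowers its error by using irrelevant variables, even those independent of everything else.

Section 2 introduces three multi-task kernels and their large sample limits. Section 3 characterizes the input distributions for which the diagonal kernel is exact, and shows that a block-diagonal kernel is exact for them too. Section 4 contains the main theorem, on the Hessian kernel, which needs no independence. Section 5 treats variable ranking, and Section 6 gives the error analysis linking the limits to finite samples.

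### 1.1 Related work

Gradient learning is due to Mukherjee and Zhou [9] and Mukherjee and Wu [8]. Its multi-task form was developed in [13, 14] as a nonlinear extension of the ranking method of Guyon *et al* [5]. Ye and Xie [12] and Yang *et al* [11] added sparsity penalties, and the latter proved selection consistency. The convergence results in this line let the bandwidth shrink. He *et al* [6] avoid the Taylor loss by differentiating a kernel ridge estimator.

The closest fixed bandwidth result that we know is by Yuan *et al* [15]. They showed that Gaussian-smoothed gradients span exactly the relevant subspace, and estimated them by reweighting the sample with a known or estimated input density. The sufficiency part of Theorem 2 is an analogue without reweighting. Its necessity part is closely related to the classification of diagonal exponential families by Bar-Lev *et al* [1], although we give a direct proof.

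Ruan *et al* [10] proved that global minimizers of a compositional kernel ridge model discard independent noise variables. We find the opposite behaviour for the Hessian kernel, and know of no earlier result on which variables this kernel selects. The lower block of our block-diagonal kernel is the matrix of second derivatives considered in [2].

## 2 Multi-task kernels and limit solutions

### 2.1 The model at a fixed bandwidth

Throughout, $d\ge2$ and $X$ is compact and convex with nonempty interior. The marginal $\rho_X$ has a density $p$ which is Lipschitz and strictly positive on $X$, and the outputs are bounded. Unless stated otherwise, $f_\rho$ is only bounded and measurable. We write $x=(x^1,\dots,x^d)$ and call the $k$-th variable *irrelevant* if $f_\rho$ agrees almost everywhere with a function of the other variables.

Put $t=s^{-2}$ and $w(x-u)=e^{-t\|x-u\|^2/2}$. After absorbing a power of $s$ into $\lambda$, the least-square algorithm of [13] is
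$$\vec f_{\mathbf z}=\arg\min_{\vec f\in\mathcal H_{\mathcal K}}\Big\{\frac1{m^2}\sum_{i,j\in\mathbb N_m}w(x_i-x_j)\big[y_i-T\vec f(x_i,x_j)\big]^2+\lambda\|\vec f\|_{\mathcal K}^2\Big\},\tag{1}$$
where $T\vec f(x,u)=f_1(u)+\vec f_2(u)\cdot(x-u)$. For scalar $f$ we abbreviate $T(f,\nabla f)$ to $Tf$.

Let $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ be the inner product and norm of $L^2(\pi_t)$, where
$$d\pi_t=w(x-u)\,d\rho_X(x)\,d\rho_X(u).$$
Inside this norm $f_\rho$ means $f_\rho(x)$. The norm of $L^2(\rho_X)$ is denoted by $\|\cdot\|_\rho$. The second moment matrix of $(1,x-u)$ under $w(x-u)d\rho_X(x)$ is positive definite and continuous in $u$. Hence, for each real $t$, including $t\le 0$, there is $c>0$ with
$$c^{-1}\|\vec f\|_\rho\le\|T\vec f\|_t\le c\|\vec f\|_\rho.\tag{2}$$

### 2.2 Three multi-task kernels

Let $G$ be a $C^2$ scalar kernel on $\mathbb R^d$ whose RKHS $\mathcal H_G$ on $X$ is dense in the Sobolev space $H^1=H^1(X)$. Gaussian kernels qualify. Indeed, an element of $H^1$ orthogonal to $\mathcal H_G$ defines a compactly supported distribution whose convolution with the Gaussian vanishes on $X$. By analyticity the convolution vanishes everywhere, so the element is zero.

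The diagonal, block-diagonal and Hessian kernels are
$$\mathcal K^D=G\,I_{d+1},\qquad
\mathcal K^B=\begin{pmatrix}G&0\\0&\nabla^2_{xu}G\end{pmatrix},\qquad
\mathcal K^H=\begin{pmatrix}G&(\nabla_uG)^T\\\nabla_xG&\nabla^2_{xu}G\end{pmatrix}.$$
By their feature representations (see [7, 13]), their RKHSs are $\mathcal H_G^{d+1}$, $\mathcal H_G\times\nabla\mathcal H_G$ and $\{(f,\nabla f):f\in\mathcal H_G\}$. The closures of these spaces in $L^2$ are
$$\mathcal F^D=(L^2)^{d+1},\qquad\mathcal F^B=L^2\times\nabla H^1,\qquad\mathcal F^H=\{(f,\nabla f):f\in H^1\}.$$

**Definition 1** *The* limit solution *$\vec f^{\,\mathcal K}$ is the minimizer of $\|f_\rho-T\vec f\|_t$ over the closure of $\mathcal H_{\mathcal K}$. The kernel* selects *the $k$-th variable if the $k$-th component of $\vec f_2^{\,\mathcal K}$ is nonzero in $L^2$. It is* exact *for $\rho_X$ at bandwidth $s$ if, for every bounded measurable $f_\rho$, it selects the relevant variables and no others.*

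The minimizer exists and is unique by (2), and Section 6 shows that it is the limit of algorithm (1). If $f_\rho$ is affine, all three limit solutions equal $(f_\rho,\nabla f_\rho)$.

For $u\in\mathbb R^d$, let $\mu_u$ be the probability measure proportional to $w(x-u)d\rho_X(x)$, with expectation $\mathbb E_u$. Define
$$Pf(u)=\mathbb E_uf,\qquad b(u)=\mathbb E_u(x-u),\qquad C(u)=\mathrm{Cov}_u(x).$$
These functions are real analytic on $\mathbb R^d$, and
$$\nabla Pf=t\,\mathrm{Cov}_u(x,f),\qquad\nabla b=tC-I.\tag{3}$$
For $t\neq0$, the uniqueness theorem for Laplace transforms shows that $Pf=0$ on $X$ implies $f=0$. Minimizing separately at each $u$ gives the limit solution $(a,g)$ of $\mathcal K^D$:
$$g=C^{-1}\mathrm{Cov}_u(x,f_\rho),\qquad a=Pf_\rho-g\cdot b.\tag{4}$$

## 3 Exact selection with a free intercept

We begin with the two kernels that do not tie $f_1$ to $\vec f_2$.

**Theorem 2** *For any $s>0$ the following are equivalent.*

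1. *The kernel $\mathcal K^D$ is exact for $\rho_X$.*
2. *Whenever $f_\rho$ is a function of one variable, $\mathcal K^D$ selects no other variable.*
3. *The coordinates of $x$ are independent under $\rho_X$.*

*When these hold, $\mathcal K^B$ is also exact.*

**Proof:** Assume 3. Then $X$ is a box, each $\mu_u$ is a product measure, and $C$ is diagonal with entries $C_k(u^k)$. By (3) and (4), $g_k=\partial_kPf_\rho/(tC_k)$.

If the $k$-th variable is irrelevant, then $\partial_kPf_\rho=0$. Conversely, suppose $\partial_kPf_\rho=0$. Fix a value of $u^k$ and integrate $x^k$ out of $f_\rho$ against the corresponding factor of $\mu_u$. The resulting function $f$ satisfies $Pf=Pf_\rho$. Thus $f=f_\rho$ and the variable is irrelevant. This proves 1.

Still assuming 3, let $\nabla f$ be the slope of the limit solution of $\mathcal K^B$. Let $\nu$ be the $u$-marginal of $\pi_t$, which is a product measure. Eliminating the intercept from the normal equations gives
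$$t\int\nabla\phi^TC\,\nabla f\,d\nu=\int\nabla\phi\cdot\nabla Pf_\rho\,d\nu,\qquad\phi\in H^1.\tag{5}$$
Let $Q$ subtract from a function its average over $u^k$ under $\nu$. The ranges of $Q$ and $I-Q$ are orthogonal for both bilinear forms in (5), since averaging commutes with $\partial_l$ and $C_l$ for $l\ne k$. Hence (5) also holds with $Qf$ and $QPf_\rho$ in place of $f$ and $Pf_\rho$. If either of these has zero gradient, testing with the other shows that both do. Thus $\partial_kf=0$ if and only if $\partial_kPf_\rho=0$, and $\mathcal K^B$ is exact.

Clearly 1 implies 2. Now assume 2, fix $k$, and write $x=(x',z)$ with $z=x^k$. For $f_\rho=\psi(z)$, the vector $g(u)$ is parallel to the $k$-th axis on $X$, hence on $\mathbb R^d$ by analyticity. Equation (4) gives
$$\mathrm{Cov}_u\big(x^l-C_{lk}C_{kk}^{-1}z,\ \psi(z)\big)=0$$
for all $l$, all $u$ and all bounded $\psi$. So $\mathbb E_u[x'\mid z]$ is affine in $z$. By continuity, this holds throughout the interior $J$ of the range of $z$.

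Put $L_z(\theta)=\mathbb E_0[e^{\theta\cdot x'}\mid z]$. We have $L_z(0)=1$, and $\nabla_\theta\log L_z=\mathbb E_u[x'\mid z]$ when $tu'=\theta$. Integrating in $\theta$ yields
$$\log L_z(\theta)=\alpha(\theta)+z\gamma(\theta),\qquad z\in J,$$
with $\gamma$ smooth and $\gamma(0)=0$.

Restrict $\theta$ to a line through the origin. On this line each $L_z$ extends to an entire function of exponential type, and
$$L_z'/L_z-L_{z_0}'/L_{z_0}=(z-z_0)\gamma'.$$
Hence $\gamma'$ extends meromorphically with at most simple poles. Each residue, multiplied by $z-z_0$, is an integer for every $z\in J$, so there are no poles. Thus $L_z$ and $L_{z_0}$ have the same zeros with the same multiplicities. By Hadamard's factorization theorem, $\gamma$ is linear on the line. Therefore $\gamma(\theta)=v\cdot\theta$ with $v=\nabla\gamma(0)$, and $x'-zv$ is independent of $z$ under $\mu_0$.

It follows that the projection of $X$ on the $(x^k,x^l)$ plane is a parallelogram with sides along $(0,1)$ and $(1,v_l)$. Exchanging $k$ and $l$ shows that it has a side along $(1,0)$. Hence $v=0$, and under $\mu_0$ each coordinate is independent of the rest. So $\mu_0$ is a product measure. The same is true of $\rho_X$, which is proportional to $e^{t\|x\|^2/2}\mu_0$. ■

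## 4 Selection with the Hessian kernel

Denote the limit solution of $\mathcal K^H$ by $(h_t,\nabla h_t)$. For a unit vector $e$, let $S_e$ be the set of bandwidths $s>0$ at which $\partial_eh_t=0$. In this section we write $u=(u',z)$, where $z=e\cdot u$ and $u'$ is the projection of $u$ on $e^\perp$. The projection of $X$ is $X'$. We call $X$ a *right cylinder with axis $e$* if $X=X'\times[z_-,z_+]$.

**Theorem 3** *Suppose that $f_\rho$ is not affine.*

1. *If $X$ is a right cylinder with axis $e$, then $S_e\cap[s_0,\infty)$ is finite for every $s_0>0$.*
2. *If $f_\rho\in C^1(X)$ and $e\cdot x$ has a unique maximizer on $X$, then $S_e$ is finite.*
3. *If $f_\rho$ is continuous, $X$ is strictly convex with $C^1$ boundary, and $\rho_X$ is uniform or a Gaussian restricted to $X$, then $S_e$ is empty.*
4. *If $f_\rho(x)=\|x'\|^2$, then the conclusion of part 1 holds for every $X$.*

A box is a right cylinder along each coordinate axis. On a box, therefore, $\mathcal K^H$ selects all $d$ variables outside a discrete set of bandwidths, whatever the density and however few variables are relevant. Part 2 gives the same conclusion on strictly convex bodies for $C^1$ targets, with finitely many exceptions.

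In part 3, the coordinate covariance $\int\nabla h_t\nabla h_t^Td\rho_X$ has full rank at every bandwidth. Part 4 shows that, for each input distribution in our class, $\mathcal K^H$ is exact on at most a discrete set of bandwidths.

We prepare the proof with two observations. For an affine function $\ell$, put
$$F(u)=\int w(x-u)(f_\rho-\ell)(x)\,d\rho_X(x).\tag{6}$$
Since $T\ell(x,u)=\ell(x)$, the normal equations for $t\ne0$ read
$$\langle T(h_t-\ell),T\phi\rangle_t=\int\big(F\phi+t^{-1}\nabla F\cdot\nabla\phi\big)\,d\rho_X,\qquad\phi\in H^1.\tag{7}$$

**Lemma 4** *Either $\partial_eh_t=0$ for every real $t$, or this happens for only finitely many $t$ in each bounded interval.*

**Proof:** The bilinear form $\langle Tf,T\phi\rangle_t$ and the functional $\langle f_\rho,T\phi\rangle_t$ on $H^1$ are norm convergent power series in $t$. By (2), the operator representing the form is invertible for every real $t$. Hence $t\mapsto\partial_eh_t$ is a real analytic map from $\mathbb R$ to $L^2$. ■

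### 4.1 Large bandwidths

We first study $h_t$ near $t=0$. Translate so that $\rho_X$ has mean zero. The origin is then interior to $X$. Let $\Sigma$ be the covariance of $\rho_X$, and let $\ell_t$ be the least-square affine approximation of $f_\rho$ with weight $e^{-t\|x\|^2/2}d\rho_X$.

**Proposition 1** *If $f_\rho$ is not affine, there is an integer $N\ge1$ such that $t^{1-N}(h_t-\ell_t)$ converges in $H^1$ to a function $h$ as $t\to0$. If $X$ is a right cylinder with axis $e$, then $\partial_eh$ is not constant.*

**Proof:** *The leading term.* Let $F_t$ be given by (6) with $\ell=\ell_t$. It is analytic in $t$, with Taylor coefficients that are polynomials in $u$. The choice of $\ell_t$ gives $F_t(0)=0$ and $\nabla F_t(0)=0$. In particular $F_0=0$, while $F_t\not\equiv0$ for $t\ne0$ because $f_\rho$ is not affine. Thus, in $C^2(X)$,
$$F_t=t^Nq+O(t^{N+1}),$$
where $N\ge1$ and $q$ is a nonzero polynomial with $q(0)=0$ and $\nabla q(0)=0$. So $q$ is not affine.

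We claim that $\Delta q$ is affine. With $\dot\ell_t=\partial_t\ell_t$, differentiation of (6) gives
$$t^{-1}\Delta F_t+d\,F_t+2t\,\partial_tF_t=-2t\int w(x-u)\dot\ell_t(x)\,d\rho_X(x).\tag{8}$$
Write $\dot\ell_t(x)=\alpha_t+v_t\cdot(x-\mathbb E_0x)$, where $\mathbb E_0$ is the local expectation at $u=0$. The integral in (8) equals
$$\alpha_t\big(1+O(t)\big)+t\,v_t\cdot\big(\Sigma u+O(t)\big).$$
Since $\Sigma$ is invertible, its first nonzero Taylor coefficient, if there is one, is affine in $u$. The left side of (8) is $t^{N-1}\Delta q+O(t^N)$, which proves the claim.

By (2) and (7), $t^{1-N}(h_t-\ell_t)$ converges to the solution $h$ of
$$\langle Th,T\phi\rangle_0=\int\nabla q\cdot\nabla\phi\,d\rho_X,\qquad \phi\in H^1.$$
Under $\pi_0$ the points $x$ and $u$ are independent and centred. Setting
$$\kappa=h-u\cdot\nabla h,\qquad U=\kappa u-\Sigma\nabla h+\nabla q,$$
we can rewrite this equation as
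$$\int U\cdot\nabla\phi\,d\rho_X=\int\kappa\phi\,d\rho_X,\qquad\phi\in H^1.\tag{9}$$
Since $p$ is positive and Lipschitz, we may replace $\phi$ by $\phi/p$ to obtain
$$\Big|\int_XU\cdot\nabla\phi\,du\Big|\le c\|\phi\|_{L^2},\qquad\phi\in H^1.\tag{10}$$

Now let $X=X'\times[z_-,z_+]$ and suppose that $\partial_zh$ is constant. Then $\kappa$ and $\nabla h$ depend only on $u'$.

*The side of the cylinder.* Expand $q=\sum_{j=0}^nq_j(u')z^j$ and fix $1\le j\le n$. Choose a polynomial $\chi$ such that $\int_{z_-}^{z_+}\chi(z)z^l\,dz$ is one for $l=j$ and zero for the other $l\in\{0,\dots,n\}$. Taking $\phi=\psi(u')\chi(z)$ in (10) gives
$$\Big|\int_{X'}\nabla q_j\cdot\nabla\psi\,du'\Big|\le c\|\psi\|_{L^2(X')}.$$
The functional on the left of the next equation is therefore continuous in $L^2$. It vanishes for smooth $\psi$ supported in the interior, and so
$$\int_{X'}\big(\nabla q_j\cdot\nabla\psi+\psi\,\Delta q_j\big)\,du'=0,\qquad\psi\in H^1(X').\tag{11}$$

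Because $\Delta q$ is affine, $\Delta q_j+(j+2)(j+1)q_{j+2}$ is constant for $j\ge1$. If $q_{j+2}$ is constant, then so is $\Delta q_j$. In that case $\psi=1$ in (11) gives $\Delta q_j=0$, and $\psi=q_j$ shows that $q_j$ is constant. By downward induction every $q_j$ with $j\ge1$ is constant. Thus $\partial_zq$ depends only on $z$.

*The two ends.* In (10) take $\phi=\psi(u')(1-|z-z_\pm|/\varepsilon)_+$ and let $\varepsilon\to0$. We obtain $e\cdot U(u',z_\pm)=0$, that is,
$$z_\pm\,\kappa(u')-e\cdot\Sigma\nabla h(u')+\partial_zq(z_\pm)=0.$$
Subtracting these two equations shows that $\kappa$ is constant. Taking $\phi=1$ in (9) gives $\kappa=0$.

*The origin.* The equation $h=u\cdot\nabla h$ says that $h$ is positively homogeneous of degree one. For smooth $\phi$ supported in the interior of $X$, testing (9) with $\phi(\cdot/\varepsilon)$ yields
$$\int\big[\Sigma\nabla h(u)-\nabla q(\varepsilon u)\big]\cdot\nabla\phi(u)\,p(\varepsilon u)\,du=0.$$
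Letting $\varepsilon\to0$ gives $\mathrm{div}(\Sigma\nabla h)=0$. By Weyl's lemma $h$ is smooth at the origin, so homogeneity makes it linear. Then $\Sigma\nabla h$ is a constant vector $v$, and $\phi=q-v\cdot u$ in (9) gives $\nabla q=v$. This is impossible, since $q$ is not affine. ■

### 4.2 Continuation outside the input space

For other shapes we use the pointwise form of the normal equations. Write $\delta=x-u$ and $R_t=f_\rho(x)-Th_t(x,u)$. The following lemma is proved in the appendix.

**Lemma 5** *For $t>0$, the function $h_t$ is locally $H^2$ in the interior of $X$, and is smooth there if $p$ is smooth. For almost every $u\in X$,*
$$\mathbb E_u\Big[R_t\big(t\|\delta\|^2-d-1\big)-\delta^T\nabla^2h_t(u)\,\delta\Big]+\nabla\log p(u)\cdot\mathbb E_u[R_t\,\delta]=0.\tag{12}$$
*If $f_\rho\in C^1(X)$ then, as $t\to\infty$, we have $h_t\to f_\rho$ in $H^1$ and $t^{-1}\nabla^2h_t\to0$ in $L^2$, both locally in the interior of $X$.*

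If $\partial_eh_t=0$, the two expectations in (12) are analytic along entire lines parallel to $e$. The density need not have an analytic continuation. However, it does not depend on $t$, and this is enough to carry a linear relation between the expectations outside $X$. Let $\Pi(u)$ be the point of $X$ nearest to $u$.

**Proposition 2** *Suppose that $f_\rho\in C^1(X)$ and $\partial_eh_{t_n}=0$ for a sequence $t_n\to\infty$. Then, for every $u\in X$ and $\tau\in\mathbb R$, the point $x=\Pi(u+\tau e)$ satisfies*
$$f_\rho(x)=f_\rho(u)+\nabla f_\rho(u)\cdot(x-u).\tag{13}$$

**Proof:** Each $h_{t_n}$ depends only on $u'$, and by Lemma 5 so does $f_\rho$. After passing to a subsequence,
$$h_{t_n}(u')\to f_\rho(u'),\qquad\nabla h_{t_n}(u')\to\nabla f_\rho(u'),\qquad t_n^{-1}\nabla^2h_{t_n}(u')\to0$$
for almost every interior point $u'$ of $X'$. Fix such a point for which, in addition, (12) holds for all $n$ and almost all $z$ with $(u',z)\in X$. By Fubini's theorem, almost every $u'$ qualifies.

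Denote the two expectations in (12), at $t=t_n$ and $u=(u',z)$, by $a_n(z)\in\mathbb R$ and $v_n(z)\in\mathbb R^d$. Neither $R_{t_n}$ nor $\nabla^2h_{t_n}$ involves $z$. Hence $a_n$ and $v_n$ are defined and real analytic for all real $z$.

Let $M(z)$ be the infinite matrix with rows $v_n(z)^T$, and let $\widetilde M(z)$ be $M(z)$ with the column $(a_n(z))_n$ appended. Let $r\le d$ be the maximal rank of $M(z)$ over $z\in\mathbb R$. By analyticity, this rank is attained outside a discrete set.

Equation (12) shows that every minor of $\widetilde M$ of order $r+1$ vanishes on a set of positive measure, hence identically. So, outside the discrete set, the appended column lies in the column space of $M(z)$. In other words, there is $\beta(z)\in\mathbb R^d$, independent of $n$, such that
$$a_n(z)+\beta(z)\cdot v_n(z)=0\qquad\text{for all }n.$$

Fix such a $z$, divide by $t_n$, and let $n\to\infty$. The measures $\mu_u$ converge weakly to the point mass at $\Pi(u)$. The residuals converge uniformly in $x$ to
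$$R(x)=f_\rho(x)-f_\rho(u')-\nabla f_\rho(u')\cdot(x'-u').$$
We obtain $R(\Pi(u))\,\|\Pi(u)-u\|^2=0$. Thus $R(\Pi(u))=0$ when $u\notin X$, and this is trivially true when $u\in X$. Continuity extends it to all $u'\in X'$ and all $z$, which is (13). ■

We can now prove the main theorem.

**Proof of Theorem 3:** *Part 1.* If $\partial_eh_t=0$ for all $t$, then $\partial_eh$ in Proposition 1 is a limit of constants, which is impossible. Lemma 4, applied on $[0,s_0^{-2}]$, gives the assertion.

*Part 2.* Suppose that $S_e$ is infinite. By Lemma 4, $\partial_eh_t=0$ along a sequence $t\to\infty$. Let $x_+$ be the maximizer of $e\cdot x$. Then $\Pi(u+\tau e)\to x_+$ as $\tau\to\infty$, so (13) holds with $x=x_+$ for all $u\in X$. Consequently
$$\frac{f_\rho(x_++r(u-x_+))-f_\rho(x_+)}{r}\tag{14}$$
has zero derivative in $r\in(0,1]$. Comparing $r=1$ with $r\to0$ shows that $f_\rho$ is affine, a contradiction.

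*Part 3.* Here $\nabla\log p(u)=v-\Lambda u$ with $\Lambda$ positive semi-definite. Suppose that $\partial_eh_t=0$ for one $t>0$, and fix $u'$ in the interior of $X'$. The whole left side of (12) is analytic in $z$, so it vanishes for all real $z$.

Divide it by $z^2$ and let $z\to\infty$. The measure $\mu_u$ concentrates at $x_+$, and $\delta^T\nabla^2h_t\,\delta$ stays bounded. We get $(t+e^T\Lambda e)R_t(x_+,u)=0$, so
$$f_\rho(x_+)=h_t(u')+\nabla h_t(u')\cdot(x_+'-u').$$
As the boundary is $C^1$, the point $x_+-\varepsilon e$ is interior to $X$ for small $\varepsilon>0$. Hence $x_+'$ is interior to $X'$, where $h_t$ is smooth, and $h_t(x_+')=f_\rho(x_+)$. The argument of (14) shows that $h_t$ is affine. Taking $\ell=h_t$ and $\phi=F$ in (7) gives $F=0$ on $X$. Thus $f_\rho=\ell$, a contradiction.

*Part 4.* If the conclusion fails, Lemma 4 allows us to apply Proposition 2. For this target, (13) says $\|x'-u'\|^2=0$. So, for large $\tau$, the vector $u+\tau e-x$ is a positive multiple of $e$. It is also an outer normal to $X$ at $x$, and hence $x$ maximizes $e\cdot x$. Thus the top face of $X$ projects onto all of $X'$, and likewise the bottom face. By convexity $X$ is a right cylinder with axis $e$, which contradicts part 1. ■

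## 5 Variable ranking

We next ask how large a spurious component can be. Following [13], with $\|\cdot\|_\rho$ as the criterion norm, the *score* of the $k$-th variable is the norm of the $k$-th component of $\vec f_2^{\,\mathcal K}$ divided by $\|\vec f_2^{\,\mathcal K}\|_\rho$. The squared scores sum to one.

Let $x=(x',\varepsilon\xi)$, where $\xi$ is independent of $x'$ and has a fixed positive Lipschitz density on a compact interval. Suppose that $f_\rho$ depends only on $x'$. We call the problem with input $x'$ alone the *reduced problem*. By (4), the diagonal kernel does not select the last variable.

**Theorem 6** *Fix $s>0$.*

1. *The kernel $\mathcal K^H$ discards the last variable if and only if the limit solution of $\mathcal K^B$ for the reduced problem satisfies $\vec f_2=\nabla f_1$.*
2. *Otherwise, the score of the last variable tends to one as $\varepsilon\to0$, and all other scores tend to zero.*
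3. *The second case occurs at every $s>0$ if the coordinates of $x'$ are independent and $f_\rho=\sum_{k<d}\psi_k(x^k)$ is not affine.*

By Theorem 3, the second case also occurs for every non-affine $f_\rho$ and every admissible law of $x'$, outside a discrete set of bandwidths.

**Proof:** Write $u=(u',\varepsilon\eta)$. Taylor expansions are invariant under this rescaling. Up to a constant, the pair measure becomes $\pi_t'\otimes\omega_\varepsilon$. Here $\pi_t'$ belongs to the reduced problem, and $\omega_\varepsilon$ is the law of two independent copies $(\xi,\eta)$, reweighted by $e^{-t\varepsilon^2(\xi-\eta)^2/2}$ and normalized. The rescaled problem satisfies (2) also at $\varepsilon=0$. Its solution $\hat h_\varepsilon$ is therefore continuous in $H^1$ for $\varepsilon\ge0$.

Let $f$ depend only on $u'$ and put $R=f_\rho-Tf$. For any test function $\phi(u',\eta)$,
$$\int R\,T\phi\,d\pi_t'\,d\omega_\varepsilon=\int R\,\big[T\bar\phi+\phi^\sharp(u')\big]\,d\pi_t',\tag{15}$$
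where
$$\bar\phi=\int\phi\,d\omega_\varepsilon,\qquad\phi^\sharp=\int(\xi-\eta)\,\partial_\eta\phi\,d\omega_\varepsilon.$$
Take $\phi=\phi_1(u')+\phi_2(u')\big(\eta^2-\int\eta^2d\omega_\varepsilon\big)$. Since $\omega_\varepsilon$ is symmetric,
$$\bar\phi=\phi_1,\qquad\phi^\sharp=-\phi_2\int(\xi-\eta)^2d\omega_\varepsilon.$$
Thus $\bar\phi$ and $\phi^\sharp$ can be prescribed independently in $H^1(X')$. It follows that (15) vanishes for all $\phi$ if and only if $R$ is orthogonal to $T\mathcal F^B$ in the reduced problem. This says that $(f,\nabla f)$ is the reduced limit solution of $\mathcal K^B$, and proves part 1 for every $\varepsilon\ge0$.

If the condition fails, then in particular $\partial_\eta\hat h_0\ne0$. In the original coordinates, the last component of the gradient has norm $\varepsilon^{-1}\|\partial_\eta\hat h_\varepsilon\|_\rho$, which tends to infinity. The other norms stay bounded, which proves part 2.

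In part 3, formula (4) gives $a=\sum_ka_k(u^k)$ and $g=(g_k(u^k))_k$, where $(a_k,g_k)$ is the one-dimensional solution for $\psi_k$. This $g$ is a gradient, so $(a,g)$ is also the reduced limit solution of $\mathcal K^B$. By (3) and (4),
$$a_k'=tC_kg_k-g_k'b_k-g_k(tC_k-1)=g_k-g_k'b_k.$$
The function $b_k$ is analytic and is negative at the right endpoint of the range of $x^k$. Hence $\nabla a=g$ forces each $g_k$ to be constant. By (3), $P(\psi_k-g_kx^k)$ is then constant, so each $\psi_k$ is affine. ■

For example, let $f_\rho(x)=(x^1)^2$ and let $\rho_X$ be uniform on $[-1,1]\times[-\varepsilon,\varepsilon]$. At any bandwidth, $\mathcal K^D$ and $\mathcal K^B$ give the scores $(1,0)$, while the scores of $\mathcal K^H$ tend to $(0,1)$ as $\varepsilon\to0$.

This reversal uses unequal scales, but spurious scores persist with equal ones. Take the same target with $\rho_X$ uniform on $[-1,1]^d$. Each irrelevant score is continuous in $s$, and positive by Theorem 6. By symmetry $\ell_t$ is constant, so Proposition 1 gives the score a positive limit as $s\to\infty$. It is therefore bounded away from zero on every interval $[s_0,\infty)$.

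## 6 Statistical error analysis

It remains to connect the limit solutions with algorithm (1). Define
$$\mathcal A(\lambda)=\inf_{\vec f\in\mathcal H_{\mathcal K}}\big\{\|\vec f-\vec f^{\,\mathcal K}\|_\rho^2+\lambda\|\vec f\|_{\mathcal K}^2\big\},$$
which tends to zero with $\lambda$.

**Theorem 7** *Fix $s>0$ and one of the three kernels. There is a constant $c$, independent of $m$ and $\lambda$, such that*
$$\mathbb E\,\|\vec f_{\mathbf z}-\vec f^{\,\mathcal K}\|_\rho^2\le c\Big(\mathcal A(\lambda)+\frac1{m\lambda^2}\Big).$$

The proof is a standard regularization argument of the kind used in [3, 9], and is given in the appendix.

Suppose that $\lambda\to0$ and $m\lambda^2\to\infty$. Thresholding the component norms at a level that tends to zero slowly enough then returns the selected set of Definition 1, with probability tending to one. For independent coordinates, $\mathcal K^D$ and $\mathcal K^B$ are thus selection consistent at any bandwidth, with no smoothness assumption on $f_\rho$ and no knowledge of the density. In contrast, no threshold tending to zero removes the irrelevant variables that $\mathcal K^H$ selects in Theorem 3. The same negative conclusion holds for the criterion norm $\|\cdot\|_G$ used in [13], since it dominates a multiple of $\|\cdot\|_\rho$.

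## 7 Conclusions

At a fixed bandwidth, multi-task kernels with the same small bandwidth guarantee select very different variables. The diagonal kernel is exact precisely for independent coordinates. On boxes and strictly convex bodies, the Hessian kernel selects every variable once the target is not affine, apart from possible exceptional bandwidths. For independent coordinates the cause is the coupling of intercept and slope, and the block-diagonal kernel removes it while still learning a gradient field.

Our results concern the least-square loss with vanishing regularization in a fixed dimension. They do not describe experiments at a fixed $\lambda$, where the penalty can damp the spurious components. We do not know whether the exceptional sets in Theorem 3 can be nonempty, or whether part 1 extends to all convex bodies and all non-affine targets.

## Appendix

We use the following interior estimate [4, Theorem 8.8]. Suppose that $f\in H^1(\Omega)$ weakly solves $\mathrm{div}(B\nabla f)=k$, where $k\in L^2(\Omega)$ and $B$ is Lipschitz and uniformly elliptic. Then, for $\Omega_0\Subset\Omega$,
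$$\|f\|_{H^2(\Omega_0)}\le c\big(\|f\|_{H^1(\Omega)}+\|k\|_{L^2(\Omega)}\big).\tag{16}$$
The constant depends only on the domains, the ellipticity constant and the $C^{0,1}$ norm of $B$. Weak solutions of linear elliptic equations with smooth coefficients and data are smooth [4, Corollary 8.11].

**Proof of Lemma 5.** Put $\bar w=s^{-d}w(x-u)$. Integrating over $x$, define
$$r=\int\bar wR_t\,d\rho_X,\qquad V=\int\bar wR_t\,\delta\,d\rho_X,$$
$$Z=\int\bar w\,[f_\rho(x)-h_t(u)]\,\delta\,d\rho_X,\qquad A=s^{-2}\int\bar w\,\delta\delta^T\,d\rho_X.$$
The normal equations give $\mathrm{div}(pV)=pr$ weakly. Since $V=Z-s^2A\nabla h_t$,
$$s^2\,\mathrm{div}(pA\nabla h_t)=\mathrm{div}(pZ)-pr.\tag{17}$$
The right side lies in $L^2$, so $h_t$ is locally $H^2$ by (16). If $p$ is smooth, then (17) is a linear elliptic equation for $h_t$ with smooth coefficients and data.

We have $\nabla_uw=t\,\delta\,w$ and $\nabla_uR_t=-\nabla^2h_t\,\delta$. Hence
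$$\mathrm{div}\,V=\int\bar w\Big[R_t\big(t\|\delta\|^2-d\big)-\delta^T\nabla^2h_t\,\delta\Big]\,d\rho_X.$$
Substituting this in $\mathrm{div}\,V-r+V\cdot\nabla\log p=0$ gives (12).

Now let $f_\rho\in C^1(X)$ and $s\to0$. As $Th_t$ is the orthogonal projection of $f_\rho$ on $T\mathcal F^H$, uniform continuity of $\nabla f_\rho$ gives
$$s^{-d}\|T(h_t-f_\rho)\|_t^2\le s^{-d}\|f_\rho-Tf_\rho\|_t^2=o(s^2).$$
Let $\Omega$ be a ball with closure in the interior of $X$. For $u\in\Omega$ and small $s$, integration over $\|\delta\|\le s$ shows that
$$\int\bar w\,(\alpha+v\cdot\delta)^2\,d\rho_X(x)\ge c\,(\alpha^2+s^2\|v\|^2)$$
for all $\alpha$ and $v$. Therefore
$$\|h_t-f_\rho\|_{L^2(\Omega)}=o(s),\qquad\|\nabla h_t-\nabla f_\rho\|_{L^2(\Omega)}=o(1).$$

The bound $|f_\rho(x)-h_t(u)|\le c\|\delta\|+|f_\rho(u)-h_t(u)|$ gives
$$|r|+\|Z\|+|\mathrm{div}\,Z|\le c\big(s+|f_\rho-h_t|+s\|\nabla h_t\|\big).$$
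So the right side of (17) is $O(s)$ in $L^2(\Omega)$.

The matrices $A$ are uniformly bounded and elliptic on $\Omega$. They are also uniformly Lipschitz there. To see this, note that $A$ is the convolution of $p\mathbf 1_X$ with $s^{-d}k(\cdot/s)$, where $k(v)=e^{-\|v\|^2/2}vv^T$. Split $p\mathbf 1_X$ using a smooth cutoff supported inside $X$ and equal to one near $\overline\Omega$. One part is Lipschitz on $\mathbb R^d$, and the other contributes an exponentially small gradient on $\Omega$.

Estimate (16) now gives $\|\nabla^2h_t\|_{L^2(\Omega_0)}=O(s^{-1})=o(t)$. ■

**Proof of Theorem 7.** Let $\vec f_\lambda$ minimize $\|f_\rho-T\vec f\|_t^2+\lambda\|\vec f\|_{\mathcal K}^2$ over $\mathcal H_{\mathcal K}$. By orthogonality, it also minimizes $\|T(\vec f-\vec f^{\,\mathcal K})\|_t^2+\lambda\|\vec f\|_{\mathcal K}^2$. Hence (2) gives
$$\|\vec f_\lambda-\vec f^{\,\mathcal K}\|_\rho^2\le c\,\mathcal A(\lambda).\tag{18}$$
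In particular, $\|\vec f_\lambda\|_\rho$ is bounded uniformly in $\lambda$.

Let $k_{ij}\in\mathcal H_{\mathcal K}$ represent the functional $\vec f\mapsto T\vec f(x_i,x_j)$. These elements are uniformly bounded. Put
$$\zeta_{ij}=w(x_i-x_j)\big[y_i-T\vec f_\lambda(x_i,x_j)\big]k_{ij}.$$
Then $\mathbb E\|\zeta_{ij}\|_{\mathcal K}^2\le c$ for all $i,j$. The normal equation for $\vec f_\lambda$ says that $\mathbb E\zeta_{ij}=\lambda\vec f_\lambda$ when $i\ne j$.

With the positive operator $L_{\mathbf z}=m^{-2}\sum_{i,j}w(x_i-x_j)\,k_{ij}\otimes k_{ij}$, the normal equation for (1) becomes
$$(L_{\mathbf z}+\lambda)(\vec f_{\mathbf z}-\vec f_\lambda)=\frac1{m^2}\sum_{i,j}\big(\zeta_{ij}-\lambda\vec f_\lambda\big).$$
Expand the squared norm of the sum. Terms with four distinct indices have mean zero. There are at most $6m^3$ other terms, each with bounded mean. Thus
$$\mathbb E\|\vec f_{\mathbf z}-\vec f_\lambda\|_{\mathcal K}^2\le \frac{c}{m\lambda^2}.$$
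Since $\|\cdot\|_\rho\le c\|\cdot\|_{\mathcal K}$, combining this with (18) proves the theorem. ■
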